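# Frank-Wolfe Style Algorithms for Finite Sums Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an average of $n$ convex $L$-smooth functions over a convex set of diameter $D$ and Gaussian width $w$, accessed only through an approximate linear optimization oracle. We give a variance reduced algorithm whose output is always $\varepsilon$-optimal. In expectation it uses $O(LD^2/\varepsilon)$ oracle calls and $\tilde O\big(n+\min\{\sqrt{nLD^2/\varepsilon},\,n^{2/3}(Lw^2/\varepsilon)^{1/3}\}\big)$ component evaluations. On sets such as the $\ell_1$ ball, this is polynomially smaller than the $\sqrt{n/\varepsilon}$ cost of accelerated variance reduction with projections. We prove a lower bound that matches up to logarithmic factors.

**AMS subject classifications.** 90C06, 90C25, 90C60.

## 1 Introduction

This paper asks how many gradients a Frank-Wolfe style algorithm needs to solve

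$$\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\quad x\in\Omega. \tag{1}$$

Each $f_i:\mathbf R^d\to\mathbf R$ is convex and $L$-smooth. The set $\Omega$ is compact and convex with diameter at most $D$, and one of its points is known. A *component evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen $i$ and $x\in\Omega$. For a target accuracy $0<\varepsilon\le LD^2$, we write $\kappa=LD^2/\varepsilon$.

**Approximate Oracle.** Given a direction $c$ and a tolerance $\eta>0$, the oracle returns a point $v=\mathrm{LO}(c,\eta)\in\Omega$ with

$$\langle c,v\rangle\le\min_{u\in\Omega}\langle c,u\rangle+\eta .$$

It may be any fixed measurable map with this property.

Ding and Udell [8, Theorem 2] proved that the stochastic variance reduced Frank-Wolfe algorithm (SVRF) of Hazan and Luo [11] tolerates such an oracle. Their method reaches expected error $\varepsilon$ with $O(n\log\kappa+\kappa^2)$ component gradients and $O(\kappa)$ oracle calls. Later methods reduce the gradient count to about $n+\sqrt{n\kappa}$, and Woodworth and Srebro [22] showed that this order is necessary on a high dimensional Euclidean ball.

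**Gaussian Width.** The sets on which Frank-Wolfe is typically used are much smaller than a ball. Fix a number $w\ge D$ with

$$\mathbf E\max_{u\in\Omega}\langle g,u\rangle\le w,\qquad g\sim N(0,I),$$

and put $\kappa_w=Lw^2/\varepsilon$. Every compact set has such a $w$. Here are three standard examples.

- *A one norm ball or a simplex* has $w=O(D\sqrt{\log 2d})$.
- *A polytope with $V$ vertices* has $w=O(D\sqrt{\log 2V})$.
- *A nuclear norm ball of $p\times q$ matrices* has $w=O(D\sqrt{p+q})$.

Our main result is the second term in the minimum in the last row below.

| Method | Component evaluations | Linear oracle calls |
|---|---|---|
| SVRF [8, 11] | $O(n\log\kappa+\kappa^2)$ | $O(\kappa)$ |
| STORC [11], if $\Vert\nabla f\Vert=O(LD)$ on $\Omega$ | $O(n\log\kappa+\kappa^{3/2})$ | $O(\kappa)$ |
| Sarah Frank-Wolfe [3] | $\tilde O(n+\sqrt n\,\kappa)$ | $\tilde O(\sqrt n+\kappa)$ |
| ARCS [21] | $\tilde O(n+\sqrt{n\kappa})$ | $\tilde O(\min\{\kappa^2,n\kappa\})$ |
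| VRADA [20], RECAPP [6] | $O(n\log\log n+\sqrt{n\kappa})$ | projections required |
| Theorem 1 | $\tilde O(n+\min\{\sqrt{n\kappa},\,n^{2/3}\kappa_w^{1/3}\})$ | $O(\kappa)$ |

For a single function, Guzmán [10] asked whether small domains such as the $\ell_1$ ball permit faster rates. We do not claim as new the exponent $1/3$ for $n=1$, or the use of Steiner points to obtain it. Our contribution is the finite-sum rate $n^{2/3}\kappa_w^{1/3}$, its attainment with $O(\kappa)$ approximate oracle calls, and its optimality. Three difficulties arise.

1. We exploit the width by accumulating cutting planes, but a cut built from stochastic gradients may remove the solution. We construct a random affine function that is *always* a lower bound on $f$, costs $O(n)$ evaluations, and certifies an entire accelerated inner loop.
2. The cuts must be made at well centered points of a set that we can reach only through LO. We track these points by sampling.
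3. The hard instance of [22] has large width. We use a single chain instead, with each link hidden in one random component.

Sections 2–4 address the first difficulty, Sections 5 and 6 the second, and Section 7 the third.

Our results concern oracle complexity. Unlike SVRF, the algorithm uses function values. It also computes centroids of explicit log-concave measures, and we do not count this arithmetic. We do not treat the sketching results of [8].

**Notation.** The norm $\|\cdot\|$ is Euclidean, $f^\star$ is the optimal value of (1), and $(a)_+=\max\{a,0\}$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms. Outside the statements of Theorems 1 and 3, we rescale so that $L=D=1$ and translate so that $0\in\Omega$. Thus $\varepsilon=1/\kappa$ and $w\ge1$.

## 2 Projection with Approximate Oracle

As in conditional gradient sliding [16], we replace projections by runs of Frank-Wolfe.

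**Algorithm 1: $\mathrm{Proj}(q,\eta)$**

1. Set $u=\mathrm{LO}(-q,\eta)$.
2. Compute $v=\mathrm{LO}(u-q,\eta)$ and $G=\langle u-q,u-v\rangle$. If $G\le\eta$, return $u$.
3. Set $u=u+\min\{G,1\}(v-u)$ and go to line 2.

The following guarantee is a routine variant of those in [12, 16]. The appendix contains a proof.

**Proposition 1.** *For $0<\eta\le1/2$, Algorithm 1 makes $O(1/\eta)$ oracle calls. Its output $z\in\Omega$ satisfies*

$$\tfrac12\|z-q\|^2+\tfrac12\|u-z\|^2\le\tfrac12\|u-q\|^2+2\eta\qquad\text{for all }u\in\Omega .$$

## 3 Stochastic Variance Reduced Level (SVRL) Algorithm

The basic step takes an incumbent $x\in\Omega$, a center $z\in\Omega$, and parameters $\alpha\in(0,\frac12]$, $m\in[1,n]$ and $r\in(0,\frac14]$. It works with the convex $m$-smooth functions

$$\phi_i(u)=\frac m{\alpha^2}f_i\big((1-\alpha)x+\alpha u\big),\qquad \phi=\frac1n\sum_i\phi_i .$$

Its inner loop is accelerated stochastic approximation [14] with the gradient estimator of Johnson and Zhang [13]. Afterwards, each component is linearized at a few randomly chosen iterates. Because every component has total weight exactly $1/n$, the result is a valid lower bound, like the models kept by MISO [18]. Below, $C_0$ is a sufficiently large universal integer.

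**Algorithm 2: $\mathrm{Step}(x,z,\alpha,m,r)$**

1. Set $T=\lceil3\sqrt m\rceil$, $B=\lceil C_0m/T\rceil$, $\eta=r^2/(32T)$, $\gamma_t=\frac{2t}{T(T+1)}$ and $\Gamma_t=\sum_{s\le t}\gamma_s$. Set $v_0=z_0=z$ and compute $\phi(x)$ and $\nabla\phi(x)$.
2. For $t=1,\dots,T$:
   - Set $y_t=(\Gamma_{t-1}v_{t-1}+\gamma_tz_{t-1})/\Gamma_t$.
   - Let $g_t$ be the average of $\nabla\phi_i(y_t)-\nabla\phi_i(x)+\nabla\phi(x)$ over $B$ independent uniform indices $i$.
   - Set $z_t=\mathrm{Proj}\big((z_{t-1}+4\gamma_tz-\gamma_tg_t)/(1+4\gamma_t),\ \eta\big)$.
   - Set $v_t=(\Gamma_{t-1}v_{t-1}+\gamma_tz_t)/\Gamma_t$.
3. For $i\le n$ and $j\le C_0$, draw independent times $\tau_{ij}$ with $\mathbf P(\tau_{ij}=t)=\gamma_t$. Writing $\ell_{i,t}(u)=\phi_i(y_t)+\langle\nabla\phi_i(y_t),u-y_t\rangle$, form
$$\ell=\frac1{C_0n}\sum_{i,j}\ell_{i,\tau_{ij}} .$$
4. Set $z'=\mathrm{Proj}(z-\nabla\ell/6,\ T\eta)$ and $x'=(1-\alpha)x+\alpha v_T$.
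5. Return $(x',z')$ if the following test holds. Otherwise start again with fresh samples.
$$\phi(v_T)\le\ell(z')+3\|z'-z\|^2+(1-\alpha)\big(\phi(x)-\ell(x)\big)+20T\eta. \tag{2}$$

The term $\phi(x)-\ell(x)$ will absorb the variance, in the same way as the negative momentum of Katyusha [1].

The outer loop is an accelerated level method in the sense of Lan [15]. Each step either lowers $f(x)$ or separates $z$ from a level set. In the second case we need a new center.

A *center rule with margin $r$* proposes a point $z\in\Omega$. When given a unit vector $h$, it records the cut $\{u:\langle h,u-z\rangle\ge r\}$. It then either proposes a new center or reports "empty". Section 5 constructs the rule that we use.

**Algorithm 3: SVRL**

1. Set $x=\mathrm{LO}(\nabla f(0),\frac12)$ and $f_{\rm low}=f(0)+\langle\nabla f(0),x\rangle-\frac12$.
2. Set $\Delta=f(x)-f_{\rm low}$. If $\Delta\le\varepsilon$, return $x$. Otherwise begin an *epoch* with
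$$m=\min\{n,1/\Delta\},\qquad \nu=\frac1{m\Delta},\qquad\lambda_\Delta=\ln(e/\Delta),$$
$$k_1=\sqrt\nu,\qquad k_2=\big(w^2\nu\lambda_\Delta(1+\lambda_\Delta^4/n)^2\big)^{1/3},$$
$$k=\min\{k_1,k_2\},\qquad\alpha=\frac1{2k},\qquad r^2=\frac k{16\nu}.$$
If $k_1\le k_2$, set $z=x$. Otherwise start the center rule with margin $r$ and take its first center as $z$.
3. While $f(x)>f_{\rm low}+3\Delta/4$ and "empty" has not been reported in this epoch, compute $(x',z')=\mathrm{Step}(x,z,\alpha,m,r)$. If $f(x')\le f(x)-\alpha\Delta/8$, set $x=x'$ (a *serious step*). Otherwise make a *null step*, using the first case that applies:
   - If $z'=z$, report "empty".
   - If $k_1\le k_2$, set $z=z'$. Report "empty" if the epoch has now had more than $r^{-2}$ null steps.
   - If $k_2<k_1$, pass $h=(z'-z)/\|z'-z\|$ to the center rule, which updates $z$ or reports "empty".
4. If "empty" was reported, increase $f_{\rm low}$ by $\Delta/2$. Go to line 2.

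## 4 Theoretical Guarantees for SVRL

**Theorem 1.** *Suppose each $f_i$ is convex and $L$-smooth, and $\Omega$ has diameter at most $D$ and Gaussian width at most $w$, where $w\ge D$. After $t$ epochs of Algorithm 3, every realization satisfies*

$$f(x)-f^\star\le f(x)-f_{\rm low}\le(3/4)^tLD^2 .$$

*With probability one the algorithm terminates, and its output satisfies $f(x)-f^\star\le\varepsilon$. The expected number of approximate oracle calls is $O(\kappa)$. With $\lambda=\ln(e\kappa)$, the expected number of component evaluations is*

$$O\Big(n\lambda+\min\Big\{\sqrt{n\kappa},\ (n+\lambda^4)^{2/3}(\kappa_w\lambda)^{1/3}\Big\}\Big).$$

Up to logarithms, the second term in the minimum is the smaller one once $\kappa>n(w/D)^4$. On a one norm ball, this is the whole range in which $\sqrt{n\kappa}$ exceeds $n$. For example, at $\kappa=n^2$ the bound of [8] is $O(n^4)$, accelerated variance reduction gives $O(n^{3/2})$, and Theorem 1 gives $\tilde O(n^{4/3})$.

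The output is a convex combination of the starting point and oracle answers. For such methods, order $\kappa$ oracle calls are necessary even on a simplex [12].

The tolerances in Algorithm 2 are of the same order as in [8]. Indeed, multiplying an oracle direction in line 2 by $(1+4\gamma_t)\alpha/(\gamma_tm)$ turns it into an estimate of $\nabla f$ plus a proximal correction. Its tolerance then becomes at least $r^2\alpha/(64m)=\Delta/2048$.

The proof of Theorem 1 has two ingredients. The first is a guarantee for the center rule, which we prove in Section 6.

**Theorem 2.** *Let $r\le1/4$, $1\le w\le1/r$ and $\Lambda=\ln(1/r)$. The center rule of Section 5 reports "empty" only if no point of $\Omega$ satisfies all recorded cuts. For any choice of the vectors $h$ based on the past, it receives $O(w\sqrt\Lambda/r)$ cuts and makes $O(w\Lambda^{9/2}/r^3)$ oracle calls in expectation.*

The second ingredient is the analysis of Algorithm 2. We use the standard inequality [19, Theorem 2.1.5]

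$$\|\nabla\phi_i(u)-\nabla\phi_i(y_t)\|^2\le2m\big(\phi_i(u)-\ell_{i,t}(u)\big). \tag{3}$$

Fix one attempt of Algorithm 2, and put

$$\ell_t=\frac1n\sum_i\ell_{i,t},\qquad\omega(u)=2\|u-z\|^2,\qquad\xi_t=\gamma_t\big(g_t-\nabla\phi(y_t)\big),\qquad e_0=10T\eta .$$

**Lemma 1.** *For every $t\le T$ and $u\in\Omega$,*

$$\Gamma_t(\phi+\omega)(v_t)+\tfrac12\|u-z_t\|^2\le\sum_{s\le t}\gamma_s(\ell_s+\omega)(u)+\tfrac12\|u-z\|^2+\sum_{s\le t}\big(\langle\xi_s,u-z_{s-1}\rangle+\|\xi_s\|^2\big)+e_0 .$$

*Proof.* We have $v_t-y_t=(\gamma_t/\Gamma_t)(z_t-z_{t-1})$ and $m\gamma_t^2/\Gamma_t\le4m/(T+1)^2\le\frac12$. Smoothness and convexity therefore give

$$\Gamma_t(\phi+\omega)(v_t)\le\Gamma_{t-1}(\phi+\omega)(v_{t-1})+\gamma_t(\ell_t+\omega)(z_t)+\tfrac14\|z_t-z_{t-1}\|^2 .$$

Up to a constant, $\gamma_t(\langle g_t,u\rangle+\omega(u))+\frac12\|u-z_{t-1}\|^2$ is $1+4\gamma_t\in[1,5]$ times the objective of the projection that defines $z_t$. Proposition 1 thus yields

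$$\gamma_t(\ell_t+\omega)(z_t)+\tfrac12\|z_t-z_{t-1}\|^2+\tfrac12\|u-z_t\|^2\le\gamma_t(\ell_t+\omega)(u)+\tfrac12\|u-z_{t-1}\|^2+\langle\xi_t,u-z_t\rangle+10\eta .$$

Add the two inequalities, use $\langle\xi_t,z_{t-1}-z_t\rangle\le\|\xi_t\|^2+\frac14\|z_t-z_{t-1}\|^2$, and sum over the iterations. ∎

The next lemma is the key to the finite-sum rate. We bound the noise by a small multiple of a deterministic scale $R^2$, and then show that the slack in (2) covers it.

**Lemma 2.** *Each attempt passes test (2) with probability at least $1/2$.*

*Proof.* Let $p$ minimize the $4$-strongly convex function $\phi+\omega$ over $\Omega$. Define

$$\sigma^2=\frac1n\sum_i\|\nabla\phi_i(p)-\nabla\phi_i(x)\|^2,\qquad R^2=\|p-z\|^2+\frac{\sigma^2}m+e_0 .$$

These quantities do not depend on the samples of the attempt. Also define

$$P_t=\phi(p)-\ell_t(p)\ge0,\qquad P=\sum_t\gamma_tP_t,\qquad Q=\sum_t\|\xi_t\|^2,$$

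$$M_t=\sum_{s\le t}\langle\xi_s,p-z_{s-1}\rangle,\qquad Z=\max_{0\le t\le T}\|z_t-p\| .$$

The sequence $M_t$ is a martingale. Lemma 1 at $u=p$ gives

$$2\Gamma_t\|v_t-p\|^2+\sum_{s\le t}\gamma_sP_s+\tfrac12\|z_t-p\|^2\le\tfrac12\|z-p\|^2+e_0+M_t+Q. \tag{4}$$

*Noise in the inner loop.* By (3) and $\gamma_t/B\le2/(C_0m)$, the conditional expectation of $\|\xi_t\|^2$ is at most

$$\frac{\gamma_t^2}B(2\sigma^2+4mP_t)\le\frac{\gamma_t}{C_0}(4R^2+8P_t).$$

Hence $\mathbf EQ\le(4R^2+8\mathbf EP)/C_0$, while (4) gives $\mathbf EP\le R^2+\mathbf EQ$. For $C_0\ge20$ we obtain

$$\mathbf EP\le2R^2,\qquad\mathbf EQ\le20R^2/C_0\le R^2 .$$

Davis's inequality [7] states that $\mathbf E\max_t|M_t|\le C\,\mathbf E(\sum_t(M_t-M_{t-1})^2)^{1/2}$ for a universal $C$. Therefore $\mathbf E\max_t|M_t|\le C\sqrt{\mathbf EZ^2\,\mathbf EQ}$. Now (4) gives $\mathbf EZ^2\le4R^2+2CR\sqrt{\mathbf EZ^2}$, so

$$\mathbf EZ^2=O(R^2),\qquad\mathbf E|M_T|=O(R^2/\sqrt{C_0}).$$

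*Noise in the lower bound.* Condition on the inner loop. Then $\ell$ is an average of $C_0n$ independent terms, and its mean is $\bar\ell=\sum_t\gamma_t\ell_t$. Put $\chi=\bar\ell(p)-\ell(p)$.

Each $y_t$ is a convex combination of $z_0,\dots,z_{t-1}$, so $0\le\phi_i(p)-\ell_{i,t}(p)\le mZ^2/2$. Using this bound, (3) and $m\le n$, we get

$$\mathbf E[\chi^2\mid\text{loop}]\le\frac{Z^2P}{2C_0},\qquad\mathbf E[\|\nabla\ell-\nabla\bar\ell\|^2\mid\text{loop}]\le\frac{2P}{C_0}.$$

Let $\zeta=\sum_t\xi_t+\nabla\bar\ell-\nabla\ell$ and

$$\mathcal E=Q+|M_T|+|\chi|+R\|\zeta\|+\tfrac12\|\zeta\|^2 .$$

Since $\mathbf E\|\sum_t\xi_t\|^2=\mathbf EQ$, the bounds above and Cauchy-Schwarz give $\mathbf E\mathcal E=O(R^2/\sqrt{C_0})$. For large $C_0$, Markov's inequality shows that $\mathcal E\le R^2/21$ with probability at least $1/2$.

*The test holds on this event.* Write $v=v_T$ and $H=\phi(x)-\ell(x)\ge0$. We have $\langle\zeta,u-p\rangle\le R\|\zeta\|+\frac12\|\zeta\|^2+\frac12\|u-z\|^2$. Lemma 1 at $t=T$ therefore gives

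$$\phi(v)+\omega(v)\le\ell(u)+3\|u-z\|^2+\mathcal E+e_0\qquad\text{for all }u\in\Omega. \tag{5}$$

Since $\phi(p)-\ell(p)=P+\chi$, inequality (4) gives

$$2\|v-p\|^2+\big(\phi(p)-\ell(p)\big)\le\tfrac12\|z-p\|^2+\mathcal E+e_0. \tag{6}$$

Both terms on the left are nonnegative. Together with $\|z-p\|^2\le\omega(v)+2\|v-p\|^2$, this implies

$$\|z-p\|^2\le2\omega(v)+2\mathcal E+2e_0 .$$

Next insert $\nabla\phi_i(y_{\tau_{ij}})$ into the difference that defines $\sigma^2$, apply (3) twice, and average over $i$ and $j$. By (6),

$$\sigma^2/m\le4H+4\big(\phi(p)-\ell(p)\big)\le4H+2\|z-p\|^2+4\mathcal E+4e_0 .$$

The last two displays give

$$21\mathcal E\le R^2\le6\omega(v)+4H+10\mathcal E+11e_0 .$$

Thus $\mathcal E\le\omega(v)+H/2+e_0$. Substituting this into (5) at $u=z'$ proves (2), because $1-\alpha\ge\frac12$. ∎

**Lemma 3.** *Algorithm 2 uses $O(n)$ component evaluations and $O(m/r^2)$ oracle calls in expectation. Its output always satisfies, for all $u\in\Omega$,*

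$$\frac m{\alpha^2}\big[f(x')-(1-\alpha)f(x)-\alpha f(u)\big]\le3\|u-z\|^2-3\|u-z'\|^2+r^2. \tag{7}$$

*Proof.* An attempt uses $O(n+BT)=O(n)$ evaluations and $O(T/\eta)=O(m/r^2)$ oracle calls. By Lemma 2, the expected number of attempts is at most two.

By construction, $\ell(u)=(m/\alpha^2)\tilde\ell((1-\alpha)x+\alpha u)$ for an affine function $\tilde\ell\le f$. Hence

$$\ell(u)+(1-\alpha)\big(\phi(x)-\ell(x)\big)=\frac m{\alpha^2}\big[(1-\alpha)f(x)+\alpha\tilde\ell(u)\big].$$

Proposition 1, multiplied by $6$, gives

$$\ell(z')+3\|z'-z\|^2\le\ell(u)+3\|u-z\|^2-3\|u-z'\|^2+12T\eta .$$

Combine these two facts with (2), $\tilde\ell\le f$ and $32T\eta=r^2$. ∎

*Proof of Theorem 1.* After line 1, convexity gives $f_{\rm low}\le f^\star$ and smoothness gives $\Delta\le1$. Consider any epoch that starts with these two properties. Then $m\ge1$ and $1\le k\le\sqrt\nu$, so $\alpha\le\frac12$ and $r\le\frac14$, as Algorithm 2 requires.

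*Correctness.* Let $S=\{u\in\Omega:f(u)\le f_{\rm low}+\Delta/2\}$. At a null step, every $u\in S$ has $f(x)-f(u)>\Delta/4$. The left side of (7) then exceeds $m\Delta/(8\alpha)=4r^2$, so

$$\|u-z'\|^2\le\|u-z\|^2-r^2\qquad\text{for all }u\in S. \tag{8}$$

We check that $S$ is empty whenever "empty" is reported.

- If $z'=z$, this is immediate from (8).
- If $k_1\le k_2$, it follows by summing (8) over more than $r^{-2}$ null steps, since serious steps leave $z$ unchanged.
- If $k_2<k_1$, expand (8) to get $2\langle z'-z,u-z\rangle\ge\|z'-z\|^2+r^2\ge2r\|z'-z\|$. Thus every cut contains $S$. Moreover $w^2\le k^3/\nu$, so $w^2r^2\le k^4/(16\nu^2)\le1$, and Theorem 2 applies.

Hence $f_{\rm low}$ remains a lower bound on $f^\star$, and each epoch multiplies $\Delta$ by at most $3/4$.

*Cost of an epoch.* There are at most $2/\alpha+1\le5k$ serious steps. If $k_1\le k_2$, there are at most $r^{-2}+1=16k+1$ null steps.

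If $k_2<k_1$, then $\nu>1$, so $n\nu=1/\Delta$. We also have $\ln(1/r)=O(\lambda_\Delta)$ and

$$\frac{w\sqrt{\lambda_\Delta}}r=\frac{4k}{1+\lambda_\Delta^4/n},\qquad\frac{w\lambda_\Delta^{9/2}}{r^3}=\frac{64\nu\lambda_\Delta^4}{1+\lambda_\Delta^4/n}\le\frac{64}\Delta .$$

By Theorem 2, in expectation there are $O(k)$ null steps, and the center rule makes $O(1/\Delta)$ oracle calls.

In both cases Algorithm 2 is called $O(k)$ times in expectation. By Lemma 3, conditionally on its past, the epoch uses $O(nk)$ evaluations and $O(km/r^2+1/\Delta)=O(1/\Delta)$ oracle calls in expectation.

*Total cost.* Either $\nu=1$, in which case $k=1$, or

$$nk\le\min\Big\{\sqrt{n/\Delta},\ (n+\lambda^4)^{2/3}(w^2\lambda/\Delta)^{1/3}\Big\}.$$

There are $O(\lambda)$ epochs. On every realization, their values of $\Delta$ decrease geometrically and exceed $1/\kappa$. Summing over the epochs proves both bounds. Finite expected cost also implies termination with probability one. ∎

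## 5 Sampled Steiner Centers

It remains to construct the center rule. Bubeck, Klartag, Lee, Li and Sellke [5] showed that the movement of the Steiner point of nested convex sets is controlled by the decrease of their width. We use a regularized version of this point.

Suppose cuts $\langle h_j,u\rangle\ge b_j$ have been recorded for $j\le t$. Here $b_j=\langle h_j,z_{j-1}\rangle+r$, and $z_0,z_1,\dots$ now denote the successive centers. Define

$$F_t(u;g)=\langle g,u\rangle-\frac w2\|u\|^2-\sum_{j\le t}\big(b_j-\langle h_j,u\rangle\big)_+ .$$

Let $u_t(g)$ be its unique maximizer over $\Omega$, and let $\Phi_t(g)$ be the maximum. With the cuts held fixed and $g\sim N(0,I)$, put

$$s_t=\mathbf E_gu_t(g)\in\Omega,\qquad W_t=\mathbf E_g\Phi_t(g).$$

The ideal center is $s_t$. To estimate it, we first need to approximate $u_t(g)$. The next proposition is proved in the appendix.

**Proposition 2.** *Let $t\le K$ and $K,J\ge1$. A deterministic procedure finds $u_t^J(g)\in\Omega$ with $F_t(u_t^J(g);g)\ge\Phi_t(g)-w/(2J)$, using $O\big(K\ln^2(2KJ)+J\ln(2KJ)\big)$ oracle calls. In particular, $\|u_t^J(g)-u_t(g)\|^2\le1/J$.*

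For a large universal constant $C_1$, set

$$\tau=2\sqrt{\ln(8/r)},\qquad K=\Big\lceil\frac{16w(\tau+2)}r\Big\rceil,\qquad M=\Big\lceil\frac{C_1\Lambda}{Kr^2}\Big\rceil .$$

Let $J_j=2^jK$, and let $j_*$ be the smallest $j\ge0$ with $J_j\ge64/r^2$.

Solving every sample to accuracy $J_{j_*}$ would be too expensive, so we use multilevel randomization [2, 4]. Draw $j\ge1$ with probability $2^{-j}$, and put

$$\hat u_t(g)=u_t^{J_0}(g)+\mathbf 1_{\{j\le j_*\}}2^j\big(u_t^{J_j}(g)-u_t^{J_{j-1}}(g)\big).$$

We also reuse samples over time, through the dyadic partial sums familiar from continual counting [9]. For $t\ge1$, let $a(t)$ be the largest power of two dividing $t$, and write $t^-=t-a(t)$.

**Algorithm 4: Center rule with margin $r$**

1. Begin a *run* with no cuts. Let $\hat z_0$ be the average of $KM$ independent samples of $\hat u_0(g)$.
2. For $t=1,\dots,K$:
   - Propose $z_{t-1}=\mathrm{Proj}(\hat z_{t-1},r^2/256)$, receive $h_t$, and record the cut.
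   - If $F_t(u_t^1(0);0)<-w$, report "empty" and stop.
   - If $t<K$, let $\hat z_t$ be $\hat z_{t^-}$ plus the average of $a(t)M$ fresh independent samples of $\hat u_t(g)-\hat u_{t^-}(g)$. The two terms of a sample use the same $g$.
3. Discard the cuts and go to line 1.

## 6 Theoretical Guarantees for Sampled Steiner Centers

We first show that the ideal center cannot move far unless $W_t$ decreases.

**Lemma 4.** *Let $\delta_t=W_{t-1}-W_t\ge0$. Then*

$$\|s_t-s_{t-1}\|\le(\tau+1)\delta_t+r/8\qquad\text{and}\qquad r\le\delta_t+\|s_t-z_{t-1}\| .$$

*Moreover, $\mathbf E_g\|u_t(g)-u_j(g)\|^2\le2(W_j-W_t)/w$ for $j\le t$.*

*Proof.* The function $X=\Phi_{t-1}-\Phi_t$ is nonnegative with mean $\delta_t$. Its gradient is $u_{t-1}-u_t$, which has norm at most $1$. Gaussian integration by parts gives $s_{t-1}-s_t=\mathbf E_g[gX]$, and the Gaussian Poincaré inequality gives $(\mathbf E_gX^2)^{1/2}\le\delta_t+1$.

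For any unit vector $v$ we have $\mathbf E(\langle v,g\rangle-\tau)_+^2\le e^{-\tau^2/2}=(r/8)^2$. By Cauchy-Schwarz,

$$\mathbf E_g[\langle v,g\rangle X]\le\tau\delta_t+\frac r8(\delta_t+1),$$

which proves the first claim.

For the second claim, take expectations in $\Phi_t(g)\le\Phi_{t-1}(g)-b_t+\langle h_t,u_t(g)\rangle$.

For the third, $F_t\le F_j$ and strong concavity give $\Phi_t(g)\le F_j(u_t(g);g)\le\Phi_j(g)-\frac w2\|u_t(g)-u_j(g)\|^2$. ∎

*Proof of Theorem 2.* If some point of $\Omega$ satisfies all cuts, then $\Phi_t(0)\ge-w/2$. By Proposition 2, "empty" is then not reported. Conversely, whenever the rule continues after cut $t$,

$$-w\le F_t(u_t^1(0);0)\le W_t\le W_0\le w. \tag{9}$$

Since $w\le1/r$, we have $K=O(\sqrt\Lambda/r^2)$ and $KM=O(\Lambda/r^2)$. Both $j_*$ and $\ln(2KJ_{j_*})$ are $O(\Lambda)$.

*One sample.* Given the cuts, the mean of $\hat u_t(g)$ telescopes to $\tilde s_t=\mathbf E_gu_t^{J_{j_*}}(g)$, and $\|\tilde s_t-s_t\|\le r/8$. Proposition 2 also gives, for every $g$,

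$$\mathbf E\big[\|\hat u_t(g)-u_t(g)\|^2\mid g\big]\le\frac2K+2\sum_{j=1}^{j_*}2^j\frac6{J_j}=O(\Lambda/K). \tag{10}$$

The expected cost of a sample is

$$O(K\Lambda^2)+\sum_{j=1}^{j_*}2^{-j}\,O(K\Lambda^2+2^jK\Lambda)=O(K\Lambda^2).$$

*Tracking error.* Fix a run. Let $\epsilon_t$ be the average drawn at index $t$ minus its conditional mean, and set $\epsilon_t=0$ if that average is never drawn. These vectors are martingale differences, even though the cuts are adaptive. Define

$$E_t=\epsilon_t+\epsilon_{t^-}+\epsilon_{(t^-)^-}+\dots+\epsilon_0 .$$

Whenever $\hat z_t$ is computed, $E_t=\hat z_t-\tilde s_t$. For $j\ge1$, the vector $\epsilon_j$ occurs in $E_t$ only when $j\le t<j+a(j)$. By orthogonality,

$$\sum_{t<K}\mathbf E\|E_t\|^2\le K\,\mathbf E\|\epsilon_0\|^2+\sum_{1\le t<K}a(t)\,\mathbf E\|\epsilon_t\|^2 .$$

The first term is $O(\Lambda/M)$ by (10). By (10) and Lemma 4, a sample at index $t\ge1$ has conditional second moment at most $6(W_{t^-}-W_t)/w+O(\Lambda/K)$, and $a(t)M$ such samples are averaged.

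For each of the $O(\Lambda)$ values of $a(t)$, the intervals $(t^-,t]$ are disjoint. By (9), the corresponding decreases of $W$ sum to at most $2w$. Therefore

$$\sum_{t<K}\mathbf E\|E_t\|^2=O(\Lambda/M)\le Kr^2/8 \tag{11}$$

when $C_1$ is large enough.

*Number of runs.* Proposition 1 at $u=s_t$ gives

$$\|z_t-s_t\|\le\|\hat z_t-s_t\|+r/8\le\|E_t\|+r/4 .$$

With Lemma 4, every cut therefore satisfies

$$5r/8\le(\tau+2)\delta_t+\|E_{t-1}\| .$$

Suppose the run reaches line 3. Sum this inequality over its $K$ cuts. By (9) and $2w(\tau+2)\le Kr/8$, we get $\sum_{t<K}\|E_t\|\ge Kr/2$, and hence $\sum_{t<K}\|E_t\|^2\ge Kr^2/4$.

By (11), this event has probability at most $1/2$, conditionally on all earlier runs. So the expected number of runs is at most $2$, and the expected number of cuts is at most $2K=O(w\sqrt\Lambda/r)$.

*Oracle calls.* A run draws $O(KM\Lambda)=O(\Lambda^2/r^2)$ samples, at expected total cost $O(K\Lambda^4/r^2)$. Its emptiness tests cost $O(K^2\Lambda^2)$ and its projections cost $O(K/r^2)$. The sum is $O(w\Lambda^{9/2}/r^3)$. ∎

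## 7 A Matching Lower Bound

The number of evaluations in Theorem 1 is optimal up to logarithms for all $n$, $w/D$ and $\kappa$. This remains true for algorithms that know $\Omega$ and can project onto it.

**Theorem 3.** *Let $n\ge1$, $w\ge D$ and $0<\varepsilon\le LD^2$, and put $d=\lceil\kappa^3\rceil$. The set*

$$\Omega=\big\{x\in\mathbf R^d:\ \|x\|\le D/2,\ \ \|x\|_1\le w/\sqrt{2\ln(2d)}\big\}$$

*has diameter at most $D$ and Gaussian width at most $w$. Suppose a randomized algorithm makes at most $N$ component evaluations at points of $\Omega$. Suppose that on every instance of (1) over $\Omega$ it returns an $\varepsilon$-optimal point of $\Omega$ with probability greater than $3/4$. Then, for a universal $c>0$,*

$$N\ge c\Big(n+\min\Big\{\sqrt{n\kappa},\ n^{2/3}(\kappa_w/\lambda)^{1/3}\Big\}\Big).$$

By Markov's inequality, the same bound holds for the expected cost of an algorithm that is always correct. When $w=D\sqrt{\ln(2d)/2}$, the set $\Omega$ is a one norm ball. The proof uses a chain with flattened links, a device taken from [22].

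*Proof.* Take $L=D=1$ and put $\rho=w/\sqrt{2\ln(2d)}$. The width is at most $\rho\,\mathbf E\|g\|_\infty\le w$.

First let one uniformly chosen component be $\pm Ax_1$, with a uniform sign and $A$ large, and let the others vanish. If $N\le n/2$, this component is missed with probability at least $1/2$. The algorithm then fails with conditional probability at least $1/2$. Hence $N>n/2$.

Now put

$$k=\Big\lfloor\min\Big\{\Big(\frac\kappa{128n}\Big)^{1/2},\Big(\frac{\kappa\rho^2}{32n}\Big)^{1/3}\Big\}\Big\rfloor .$$

Since $\ln(2d)=O(\lambda)$, it suffices to prove $N>kn/8$ when $k\ge1$. Suppose instead that $N\le kn/8$.

*The instance.* Let $s=\sqrt{32nk/\kappa}$ and $\theta=s/(4k)$. Draw independent uniform indices $i_1,\dots,i_k\in\{1,\dots,n\}$. Independently, draw uniformly random distinct coordinates $\pi_1,\dots,\pi_k$. With the convention $x_{\pi_0}=s$, define

$$\psi_j(x)=\tfrac18\big(x_{\pi_{j-1}}-x_{\pi_j}-\theta\big)_+^2,\qquad f_i=\sum_{j:\,i_j=i}\psi_j .$$

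Each $f_i$ is convex and $1$-smooth, because the difference operator has norm at most $2$. The point with entries $s$ at $\pi_1,\dots,\pi_k$ and zeros elsewhere lies in $\Omega$, so $f^\star=0$.

If $|x_{\pi_k}|\le\theta/2$, the arguments of the $k$ positive parts sum to more than $s/2$. By Cauchy-Schwarz,

$$f(x)>\frac{s^2}{32nk}=\varepsilon. \tag{12}$$

*A simulated oracle.* Keep a counter $q$, initially $0$. On a query $(i,x)$, first increase $q$ by one if $q<k$ and $i=i_{q+1}$. Then answer using only the links $\psi_j$ with $j\le q$.

While $q=j-1$, the answers reveal only that the queried indices differ from $i_j$. So the counter leaves $j-1$ within $n/4$ queries with probability at most $1/4$. (If the algorithm has stopped, extend it by dummy queries.) By Markov's inequality, with probability at least $1/2$ more than half of the $k$ waiting times exceed $n/4$. In that case $q<k$ after $N$ queries.

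Call the simulation *bad* if, for some $j$, a query or the output is produced while $q<j$ and has $|x_{\pi_j}|>\theta/2$. These points are determined by the algorithm's random seed, the indices, and $\pi_1,\dots,\pi_{j-1}$. Each has at most $\theta^{-2}=k\kappa/(2n)$ entries exceeding $\theta/2$ in magnitude. Since $N+1\le2kn$,

$$\mathbf P(\text{bad})\le\frac{k(N+1)}{\theta^2(d-k)}\le\frac{k^3\kappa}{d-k}<\frac18 .$$

If the simulation is not bad, every omitted link of a queried component has zero value and zero gradient at the query. The simulated and true runs then coincide. By (12), the algorithm fails with probability at least $1/2-1/8>1/4$, a contradiction. ∎

## Appendix

*Proof of Proposition 1.* Let $\delta(u)$ be the suboptimality of $u$ for minimizing $\frac12\|u-q\|^2$ over $\Omega$. After line 1, $\delta\le\frac12+\eta\le1$.

If line 2 does not return, then $G>\eta$ and $\delta\le G+\eta\le2G$. The step $s=\min\{G,1\}$ therefore satisfies $s\ge\max\{\eta,\delta/2\}$. It lowers $\delta$ by at least $sG-s^2/2\ge s^2/2$.

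Thus $1/\delta$ grows by at least $1/8$ per step, and $\delta\le\eta$ after $\lceil8/\eta\rceil$ steps. At most $2/\eta$ further steps are possible, since each gains at least $\eta^2/2$.

The output satisfies $\langle z-q,z-u\rangle\le2\eta$ for all $u\in\Omega$. Expanding the squares shows that this is the stated inequality. ∎

*Proof of Proposition 2.* We apply the center of gravity method to a dual problem. Write $F=F_t(\cdot\,;g)$. For $p=(y,\beta)\in\mathbf R^d\times[0,1]^t$, define

$$\mathcal L(u;p)=\langle g-y,u\rangle+\frac{\|y\|^2}{2w}+\sum_{j\le t}\beta_j\big(\langle h_j,u\rangle-b_j\big).$$

Then $F(u)=\min_p\mathcal L(u;p)$. Also $|\langle h_j,u\rangle-b_j|\le2$ on $\Omega$.

A *query* at $p$ is one oracle call that maximizes the affine function $\mathcal L(\cdot\,;p)$ with tolerance $\eta=w/(8J)$. Its answer $u$ gives an upper bound

$$\mathcal L(u;p)+\eta\ge\max_\Omega\mathcal L(\cdot\,;p)\ge\max_\Omega F .$$

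Let $U$ be the least such bound so far, and let $P$ be the convex hull of all answers. We stop when the *gap* $U-\max_PF$ is at most $w/(2J)$, and return the maximizer of $F$ over $P$. The distance bound then follows from $w$-strong concavity.

A first query at $p=0$ leaves a gap of at most $w/2+2K+\eta\le3Kw$. We then proceed in phases, each of which ends when its initial gap $G>w/(2J)$ has been halved.

*A phase.* Let $p^0=(y^0,\beta^0)$ attain $U$ at the start of the phase. For a large universal $C$, put

$$N=\big\lceil C(K+w/G)\ln(2KJ)\big\rceil,\qquad G'=\min\{G,w\},\qquad\varsigma=\frac{G'}{16\sqrt{2\ln(4N)}} .$$

Let $\mu$ be the product of the Gaussian measure with mean $y^0$ and covariance $\varsigma^2I$, and the uniform measure on $[0,1]^t$. The $i$th query $p_i=(y_i,\beta^i)$ is the centroid of $\mu$ restricted to the halfspaces retained so far in this phase. Given the answer $u_i$, we retain

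$$\{p:\langle\nabla_p\mathcal L(u_i;p_i),p-p_i\rangle\le0\}.$$

We claim that the phase ends within $N$ queries. Suppose it does not. Let $\hat p=(\hat y,\hat\beta)$ minimize the current model $\mathcal M(p)=\max_{u\in P}\mathcal L(u;p)$. By the minimax theorem,

$$\mathcal M(\hat p)=\max_PF<U-G/2 .$$

Optimality in $y$ gives $\hat y/w\in P$. Moreover, $\mathcal M-\|y\|^2/(2w)$ is convex and $\mathcal M(p^0)-\mathcal M(\hat p)\le G$. Hence $\|\hat y-y^0\|^2\le2wG$.

Put $\rho_i=\|\hat y-y_i\|/w$. Since $\eta<G/4$, we have $\mathcal L(u_i;\hat p)<\mathcal L(u_i;p_i)-G/4$. Expanding the quadratic gives

$$\langle\nabla_p\mathcal L(u_i;p_i),\hat p-p_i\rangle<-G/4-w\rho_i^2/2 .$$

In particular, this gradient is nonzero. Its $\beta$-entries have magnitude at most $2$, and its $y$-part $d_i=y_i/w-u_i$ has norm at most $1+\rho_i$. Because $(1+\rho_i)G'/16\le G/8+w\rho_i^2/2$, all retained halfspaces contain every $(y,\beta)$ with

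$$\|\beta-\hat\beta\|_\infty\le\frac G{16K},\qquad|\langle d_i,y-\hat y\rangle|\le\frac{G'}{16}\|d_i\|\quad(i\le N).$$

The condition on $\beta$ has measure at least $(32KJ)^{-K}$. By a union bound, the conditions on $y$ would have measure at least $1/2$ if the Gaussian were centered at $\hat y$. They define a set symmetric about $\hat y$, so moving the center to $y^0$ multiplies its measure by at least $\exp(-\|\hat y-y^0\|^2/(2\varsigma^2))$. The same argument applies after fewer queries. Thus the retained mass stays positive, and every centroid is well defined.

For a log-concave probability density, any halfspace containing the centroid has probability at least $1/e$ [17, Lemma 5.12]. Each query therefore removes at least that fraction of the mass. Since $wG/G'^2\le w/G+3K$, we obtain

$$(1-1/e)^N\ge\tfrac12(32KJ)^{-K}\exp\big(-512(w/G+3K)\ln(4N)\big).$$

As $w/G<2J$, this is false for large $C$. This proves the claim.

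There are $O(\ln(2KJ))$ phases, and their values of $w/G$ sum to at most $4J$. Adding their budgets $N$ gives the stated bound. ∎
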